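# Scope Testing by Example: a Square-Root Law for Conjunctive Views

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns a view from labeled examples can vouch for its result only if the intended view is a conjunction of its n candidate predicates. We study how many labels it takes to test this premise when every example shown must occur in the sources. Examples carry arbitrary weights, which the system knows or can sample from. The test must reject when every conjunction mislabels weight at least ε.

Learning the view can take Ω(n) labels. We give a polynomial-time test that asks for $O(\sqrt{n\log(1/\varepsilon)}/\varepsilon^{3/2})$ labels on every source and rejects only with a proof. Both exponents are optimal: for $n^{-1/25}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant, some sources force $\Omega(\sqrt n/(\varepsilon^{3/2}\log^{11}n))$ labels. For fixed ε we also obtain sublinear tests for range predicates and for equality joins. For unions of two conjunctions and small fixed ε, no sublinear test exists.

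## 1. Introduction

SPHINX, the system of Barbançon and Miranker [2], lets a user define a federating view by accepting or rejecting examples taken from the data. Its purpose is to relieve that user of checking the result. Its correctness theorem, however, assumes that the intended view lies in the version space. A non-technical user is in no position to confirm this.

Consider an analyst who wants the products that are rated five stars *or* are in stock. She accepts a five-star product that is out of stock, and a four-star product that is in stock. The learner discards both predicates and goes on to a wrong view. A four-star product that is out of stock would have exposed the error, but the learner has no reason to show one.

The learned view can be spot-checked afterwards, but by then the user has paid for learning it. If each of n examples violates its own predicate, even approximate learning takes Ω(n) labels. We ask whether the system can find out beforehand, and much more cheaply, that its language is inadequate.

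Known sublinear tests for conjunctions under arbitrary weights fabricate examples. On a real source these may all receive what [2] calls the *missing* label. We show that real examples suffice, however many there are and whatever dependencies they obey. Table 1 summarizes the results.

| View language | Labels needed to test | Conditions |
|---|---|---|
| Conjunctions of n predicates | $O(\sqrt{n\log(1/\varepsilon)}/\varepsilon^{3/2})$ | every source |
| Conjunctions of n predicates | $\Omega(\sqrt n/(\varepsilon^{3/2}\log^{11}n))$ | some source, $n^{-1/25}\le\varepsilon\le\varepsilon_0$ |
| n ranges with unknown constants | $O(\sqrt{n\log n})$ | every source, fixed ε |
| All equality joins on m attributes | $O((m\log m)^{2/3})$ | every source, fixed ε |
| Unions of two conjunctions | Ω(n) | some source, ε ≤ 1/96 |

Table 1 – Cost of testing with source examples

Section 2 reviews related work and Section 3 defines the problem. Sections 4 and 5 give the test and its guarantee. Section 6 treats ranges and joins, Section 7 gives the lower bounds, and Section 8 concludes. The longer proofs are in the Appendix.

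## 2. Related Work

Interactive learning of joins [6] and of combinations of arbitrary predicates [7] shares the premise of [2] that the target belongs to the class.

Testing conjunctions under an unknown distribution has been studied with arbitrary membership queries. After work of Glasner and Servedio [14] and of Dolev and Ron [12], Chen and Xie [10] proved that the cost is $\tilde\Theta(n^{1/3})$ for small fixed ε. The tests in [10,12] run binary searches through vectors that need not occur in the data. With random labeled examples alone, the cost is nearly linear [8]. A recent logarithmic bound [9] holds in a model tied to the uniform distribution on the cube.

The restriction to real examples is the *active testing* model of Balcan, Blais, Blum and Yang [1]. Their positive results include unions of intervals and halfspaces under a Gaussian. We know of no earlier sublinear active test for conjunctions under arbitrary distributions.

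The closest special case is monotonicity on a known n-element poset, which Fischer et al. [13] test with $O(\sqrt{n/\varepsilon})$ labels. There, two examples witness a violation. Here a violation may need Ω(√n) examples. Our problem can also be read as testing whether a vector is an OR of columns of a known n-column matrix. With XOR in place of OR, Ω(n) queries may be necessary [4,5].

We borrow several tools. Lemma 2 adapts the greedy analysis of set cover [11]. Lemma 3 matches moments, as in lower bounds for support size [17], using a variant of Špalek's dual polynomial [18]. The hard source evaluates the tribes function [3] on nearly disjoint sets, in the manner of Nisan and Wigderson [15]. Theorem 6 combines the parity systems of [5] with the set-splitting encoding of Pitt and Valiant [16].

## 3. Scope Testing

### 3.1 Framework

Let DM be the finite set of data mappings that the sources offer. Number the potential features 1, …, n. For a mapping x, let Z(x) be the set of features it *violates*, that is, the zeros of its feature vector. A *query* is a set K of features. It accepts x if and only if Z(x) ∩ K = ∅.

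The user holds a fixed, arbitrary labeling of DM as positive or negative. The system holds a probability distribution μ on DM, which we call the *weight*. Throughout, 0 < ε ≤ 1/2.

Definition: *In scope, ε-far*

A labeling is *in scope* if some query accepts exactly its positive mappings. It is *ε-far* if every query disagrees with it on weight at least ε.

Definition: *Scope test*

A *scope test* knows DM, Z and μ, and adaptively asks for labels of members of DM. With probability at least 2/3, it accepts a labeling that is in scope and rejects one that is ε-far. It is *one-sided* if it never rejects a labeling in scope.

The guarantee is relative to μ. A join may occupy a tiny part of a Cartesian product, so the weight should be placed on the mappings that matter. Our upper bounds hold for every choice.

### 3.2 Conflicts

Definition: *Conflict*

A *conflict* is a negative mapping x together with positive mappings that jointly violate every feature in Z(x).

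**Lemma 1:** A set of labeled mappings agrees with some query if and only if it contains no conflict.

Indeed, a query that accepts the positives can use only features that none of them violates. The query using all those features rejects every negative unless there is a conflict.

## 4. The Testing Algorithm

The test looks for a conflict in two phases. The first disposes of the features that positive mappings often violate. The second picks a negative mapping and pursues its remaining features one at a time. Set

$$C=\frac4\varepsilon\ln\frac{2e}{\varepsilon},\qquad s=\Big\lceil\frac{\sqrt{nC}}{\varepsilon}\Big\rceil,\qquad t=\frac{24n}{\varepsilon s}.$$

**Algorithm-1. Scope Test**

1. Draw s mappings from μ and ask for their labels. A feature is *open* if no positive among them violates it. A mapping is *light* if it violates at most t open features.
2. Run ⌈8/ε⌉ independent trials. In each:
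   - Draw x from μ and ask for its label. End the trial if x is positive.
   - For each open j ∈ Z(x), *search for j*: draw from μ restricted to the light mappings that violate j, asking for each label, until one is positive.
   - Abandon the trial if one of these sets has weight zero, or if the searches need more than 2Ct draws in total.
   - If all searches finish, reject.
3. If no trial rejects, accept.

## 5. Correctness

A search is expensive when few of the mappings that violate j are positive. But such a feature is also cheap to add to a query. Lemma 2 makes this precise: a far labeling has a substantial set of negatives that no feature removes cheaply. The lemma holds for any finite family of features.

**Lemma 2:** Suppose the labeling is ε-far. Let Y be a set of positives that omits positive weight at most ε/4, and let pos(j) be the weight of the members of Y that violate j. Then there is a set W of negatives with μ(W) ≥ ε/2 such that, writing ν for μ conditioned on W,

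$$\nu\{x: j\in Z(x)\}\le C\cdot \mathrm{pos}(j)\quad\text{for every feature } j.$$

The expected cost of a search for j has pos(j) in its denominator. The bound of Lemma 2 cancels it, which leads to Theorem 1.

**Theorem 1:** For every source and weight, Algorithm-1 is a one-sided scope test that asks for $O(\sqrt{n\log(1/\varepsilon)}/\varepsilon^{3/2})$ labels. It exhibits a conflict whenever it rejects. If μ can only be sampled, the same label bound holds with O(n/ε) unlabeled draws and time polynomial in n and 1/ε.

In particular, the Cartesian product need not be materialized.

## 6. Ranges and Joins

Two common view languages have too many predicates for Theorem 1 to be useful. The first allows unknown constants, as in x.a − y.a < c. It includes axis-parallel boxes.

**Theorem 2:** Let $g_1,\dots,g_n$ be real functions on DM, and let the features be all predicates $g_j<c$. For fixed ε there is a one-sided scope test with $O(\sqrt{n\log n})$ labels.

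The second allows any equality among m attributes, where a selection constant counts as an attribute with a fixed value. Learning can take Ω(m) labels, and Theorem 1 gives only O(m). Transitivity of equality lets us do better.

**Theorem 3:** Let the features be all equalities between two of m attributes. For fixed ε there is a one-sided scope test with $O((m\log m)^{2/3})$ labels.

## 7. Lower Bounds

### 7.1 The Size of a Conflict

For one-sided tests, the dependence on n in Theorem 1 is optimal up to a constant.

**Theorem 4:** For n ≥ 4 and ε ≤ 1/8, some source forces every one-sided scope test to ask for more than √n/2 labels.

A test that may err on both sides need not find a conflict, since it can rely on statistics. The next theorem shows that this saves at most a polylogarithmic factor. It also shows that the exponent 3/2 is necessary.

**Theorem 5:** There is a constant $\varepsilon_0>0$ such that, for large n and $n^{-1/25}\le\varepsilon\le\varepsilon_0$, some weighted source forces every scope test to ask for $\Omega(\sqrt n/(\varepsilon^{3/2}\log^{11}n))$ labels.

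We specify sources by their sets Z(x). Any such family is realized by one table with a selection predicate on each column. An initial positive example that violates nothing can be added with weight zero.

### 7.2 The Hard Source

Let ℓ = ⌈log₂ n⌉, and let $c_1<1$ be the absolute constant fixed in the proof of Lemma 4. Put $\varepsilon_0=c_1/2304$, and let r ≥ 6 be the largest integer with $c_1/(r^22^r)\ge\varepsilon$. Set

$$D=2^r,\qquad w=\lfloor\tfrac12\sqrt{n/D}\rfloor,\qquad M=Dw,\qquad N=M\ell^4,$$
$$E=\lfloor w/\ell^3\rfloor,\qquad h=\lfloor D/\ell^2\rfloor,\qquad Q=\lfloor M/\ell^7\rfloor.$$

Then r < ℓ and $\Omega(1/(\varepsilon\ell^2))\le D\le n^{1/25}$. The source has four ingredients.

- *Variables.* There are Boolean variables $a_1,\dots,a_M,b_1,\dots,b_M$. Each $b_i$ owns D pairwise disjoint *terms*, each a set of r a-variables. The graph G joins $b_i$ to every variable in its terms.
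- *Cells.* Each variable has a *column* of w features, called cells.
- *Clause mappings.* For each $b_i$ and each of its terms, one mapping violates the whole column of $b_i$ and the whole columns of the term. These MD mappings share weight 1/2 equally.
- *Probe mappings.* There are N sets of cells, called *probes*. Each probe S has 2r further features (S,k,β), for 1 ≤ k ≤ r and β ∈ {0,1}. For each *key* $\kappa\in\{0,1\}^r$, the mapping (S,κ) violates the cells of S and the features $(S,k,\kappa_k)$. These ND mappings share weight 1/2 equally.

The number of features is 2Mw + 2rN ≤ n.

To *plant* a column with a distribution, draw a number U from it and mark U uniformly chosen cells. Lemma 3 supplies a distribution that always marks a cell and one that almost never does. They look alike on any E cells.

**Lemma 3:** For an absolute constant $C_0$ and large n, there are distributions A and B on {0, …, w}, with means at most $C_0$, such that A(0) = 0 and B(0) ≥ 1 − 1/(2r). The marks they produce on any E given cells have total variation distance at most $n^{-2}$.

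We now define two random labelings. In both, the a-variables are independent fair bits. A term is *zero* if all its variables are 0.

- In the *good world*, $b_i=1$ exactly when one of its terms is zero.
- In the *bad world*, each $b_i$ is 0 with probability $(1-1/D)^D$, independently of all other variables.

In either world, we independently plant each column with A if its variable is 1, and with B otherwise. Each probe receives an independent uniform secret key. All clause mappings are negative. The mapping (S,κ) is positive exactly when κ is the secret key of S and S has no marked cell.

The good labeling is always in scope. Its query consists of the marked cells and the features (S,k,β) that disagree with the secret key of S. This query rejects every clause mapping, because one of that mapping's variables is 1 and so has a marked cell.

Lemma 4 fixes the terms and probes.

**Lemma 4:** For large n, the terms and probes can be chosen so that:

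- (a) any k ≤ D vertices of G span at most 3k/2 edges;
- (b) for any Q probes, at most h columns have more than E cells in their union;
- (c) the bad labeling is ε-far with probability 1 − o(1).

Lemma 5 says that even direct access to a few variables does not separate the worlds.

**Lemma 5:** Under (a), any procedure that adaptively reads at most h variables has acceptance probabilities in the two worlds that differ by o(1).

These lemmas explain the bound, up to logarithmic factors. Separating the worlds takes D variables. Reading that many variables takes M probes. Finding the key of each probe takes D labels. The product MD is about $\sqrt n/\varepsilon^{3/2}$.

### 7.3 Disjunction

Disjunction is among the extensions proposed in [2]. A single one removes the square-root saving.

**Theorem 6:** Let a query be a pair $(K_1,K_2)$ that accepts x when $K_1$ or $K_2$ does. For ε ≤ 1/96 and large n, some source forces every scope test to ask for Ω(n) labels.

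## 8. Conclusion

The premise behind a version-space guarantee can be tested with the same real examples and yes/no answers that the learner uses. For conjunctions, the worst-case cost is $\sqrt n/\varepsilon^{3/2}$ up to logarithmic factors, in the range of ε covered by Theorem 5. Acceptance is evidence that some query is close to the user's labeling under the chosen weight. It does not establish exact agreement.

We leave open the logarithmic gap for two-sided tests, the cost for smaller ε, and whether the exponent 2/3 for joins is optimal.

## Appendix

**Proof of Lemma 2.**

Start with K = ∅, and let W always be the set of negatives that K accepts. While μ(W) ≥ ε/2 and some feature fails the required inequality for the current W, add it to K. Each step shrinks W, so the process ends.

Let $W_0,W_1,\dots$ be the successive values of μ(W). The feature j added at step i satisfies

$$C\cdot\mathrm{pos}(j)<(W_{i-1}-W_i)/W_{i-1}.$$

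The right side is at most 1 at the last step, and at most $\ln(W_{i-1}/W_i)$ at earlier steps. Hence

$$\sum_{j\in K}\mathrm{pos}(j)\le\frac{1+\ln(2/\varepsilon)}{C}=\frac\varepsilon4.$$

So K errs on weight at most μ(W) + ε/4 + ε/4. The labeling is ε-far, so μ(W) ≥ ε/2. The process therefore ended because every inequality holds. ■

**Proof of Theorem 1.**

In a rejecting trial, the searches cover the open features of x, and the positives of step 1 cover the others. This is a conflict, so the test is one-sided. The number of labels is at most $s+\lceil8/\varepsilon\rceil(1+2Ct)=O(\sqrt{nC}/\varepsilon)$.

Suppose the labeling is ε-far. A feature violated by positive weight p stays open with probability $(1-p)^s$, and $p(1-p)^s\le1/s$. By Markov's inequality, with probability at least 5/6 these weights sum to at most 6n/s over the open features. In that case, the positives that are not light have weight at most 6n/(st) = ε/4.

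Apply Lemma 2 with Y the set of light positives. Let all(j) be the weight of the light mappings that violate j. A search for j takes all(j)/pos(j) draws in expectation. For x drawn from ν, the expected total is

$$\sum_{j\text{ open}}\nu\{x:j\in Z(x)\}\,\frac{\mathrm{all}(j)}{\mathrm{pos}(j)}\;\le\; C\sum_{j\text{ open}}\mathrm{all}(j)\;\le\; Ct.$$

Here and below we omit terms of probability zero. By Lemma 2, the remaining denominators are positive.

Given x ∈ W, the trial therefore rejects with probability at least 1/2. Each trial rejects with probability at least ε/4, so all fail with probability at most $e^{-2}<1/6$. The overall failure probability is below 1/3.

If μ can only be sampled, draw ⌈8(n+3)/ε⌉ unlabeled mappings. By a Chernoff bound over the $2^n$ queries, an ε-far labeling is ε/2-far under the empirical weight, except with probability $2^ne^{-n-3}<1/20$. Run the test twice on this sample with parameter ε/2, and reject if either run does. ■

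**Proof of Theorem 2.**

Only finitely many predicates are distinct on DM, so Lemma 2 applies. After step 1, say that x *exceeds* j if $g_j(x)$ is larger than $g_j$ on every sampled positive. By symmetry among s+1 draws, the positives that exceed j have expected weight at most 1/(s+1). Call x light if it exceeds at most t = 24n/(εs) indices. As before, with probability at least 5/6 we obtain W and ν for the light positives.

For each j that x exceeds, a trial searches for the predicate $g_j<g_j(x)$. If all searches finish, there is a conflict.

Let $\mathrm{all}_j$ be the light weight that exceeds j, so that $\sum_j\mathrm{all}_j\le t$. Let $F_j(x)=\nu\{y:g_j(y)\ge g_j(x)\}$. By Lemma 2, the search costs at most $C\,\mathrm{all}_j/F_j(x)$ in expectation.

Under ν we have $\Pr[F_j\le u]\le u$. So with probability at least 3/4, every $F_j(x)$ is at least 1/(4n). Also $\mathbb E\min(1/F_j,4n)\le1+\ln4n$. With a budget of 4Ct(1 + ln 4n) draws, a trial with x ∈ W therefore rejects with probability at least 1/2. Take $s=\lceil\sqrt{n\log n}\rceil$ and finish as in Theorem 1. ■

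**Proof of Theorem 3.**

After step 1, put two attributes in the same class if they are equal in every sampled positive. The open features are the pairs within a class. Choose a leader in each class. A mapping *moves* an attribute if it gives that attribute and its leader different values.

Let δ = ln(6m²)/s and t = 4mδ/ε. Call a mapping light if it moves at most t attributes. With probability at least 5/6, every open pair is violated by positive weight at most δ. The positives that are not light then have weight at most mδ/t = ε/4, and Lemma 2 gives W and ν.

A trial on a negative x has two stages.

1. For each a moved by x, search for a light positive $y_a$ that moves a.
2. For each such a, and each b in its class that $y_a$ moves, search for the pair ab if x violates it.

Finishing both stages gives a conflict. Indeed, if x violates an open pair ab, it moves one of the two attributes, say a. Then either $y_a$ violates ab, or $y_a$ moves b and stage 2 covers the pair.

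Write $\mathrm{all}_a$ and $\mathrm{pos}_a$ for the light weight and the light positive weight that move a. Write both(a,b) for the light positive weight that moves both a and b. Then

$$\sum_a\mathrm{all}_a\le t,\qquad \sum_b\mathrm{both}(a,b)\le t\cdot\mathrm{pos}_a.$$

For x drawn from ν, stage 1 costs at most Ct in expectation, as in Theorem 1.

For stage 2, fix a and b in one class. The probability that x moves a and violates ab is at most $C\min(\mathrm{pos}_a,\mathrm{pos}(ab))$. Given such an x, the mapping $y_a$ moves b with probability $\mathrm{both}(a,b)/\mathrm{pos}_a$. The search then costs at most $(\mathrm{all}_a+\mathrm{all}_b)/\mathrm{pos}(ab)$. The product of these three bounds is

$$C\,\mathrm{both}(a,b)\,\frac{\mathrm{all}_a+\mathrm{all}_b}{\max(\mathrm{pos}_a,\mathrm{pos}(ab))}\;\le\; C\,\mathrm{both}(a,b)\Big(\frac{\mathrm{all}_a}{\mathrm{pos}_a}+\frac{2\,\mathrm{all}_b}{\mathrm{pos}_b}\Big),$$

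where we used $\mathrm{pos}_b\le\mathrm{pos}_a+\mathrm{pos}(ab)$. Summing over a and b gives at most 3Ct².

Use a budget of 2C(t + 3t²) draws per trial, take $s=\lceil(m\log m)^{2/3}\rceil$, and finish as in Theorem 1. ■

**Proof of Theorem 4.**

Choose a prime p with √n/2 ≤ p ≤ √n. The features are the points of the affine plane of order p, and the sets Z(x) are its lines. The p vertical lines are negative and share weight 1/2 equally. The p² other lines are positive and share the rest equally.

A query that meets fewer than p/2 vertical lines errs on weight more than 1/4. Any other query contains k = ⌈p/2⌉ points. These meet at least $kp-\binom k2\ge p^2/4$ positive lines. So the labeling is 1/8-far.

By Lemma 1, a one-sided test can reject only after seeing a conflict. Covering a vertical line takes p positive lines, so a conflict has at least p+1 mappings. ■

**Proof of Lemma 3.**

Let T = 2ℓ and L = γr, where γ is a large integer constant. Put $d_0=1$ and $d_i=2(-1)^i\binom{2T}{T+i}/\binom{2T}{T}$ for 1 ≤ i ≤ T. The finite difference of order 2T annihilates polynomials of degree below 2T. Hence $\sum_{i=0}^T d_i\,g(Li^2)=0$ whenever deg g < T.

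Let ρ(u) = (1−u)(1−u/(2L)), and define a signed measure by $\psi(Li^2)=d_i/\rho(Li^2)$. Then ψ(0) = 1, and $|\psi(Li^2)|\le16/(Li^4)$ for i ≥ 1. It follows that

$$\sigma_0=\sum_{i\ge1}\psi(Li^2)=O(1/L),\qquad \sigma_1=\sum_{i\ge1}Li^2\psi(Li^2)=O(1).$$

At the two roots of ρ, set

$$\psi(2L)=\frac{1+\sigma_0-\sigma_1}{2L-1},\qquad \psi(1)=-1-\sigma_0-\psi(2L).$$

Now ψ annihilates 1, u, and every ρg with deg g < T. So it annihilates all polynomials of degree at most T.

Since ψ(1) = −1 + O(1/L), the positive and negative parts of ψ both have mass 1 + O(1/L). Also $\sum_u u|\psi(u)|=O(1)$. Normalize the positive part to get B, and the negative part to get A. Their first T moments agree, their means are O(1), and A(0) = 0. For large γ, B(0) ≥ 1 − 1/(2r). Both are supported on values at most λ = LT² = O(ℓ³), which is less than w.

Any j given cells are all marked with probability $\mathbb E\binom Uj/\binom wj\le(\lambda/w)^j$. This probability is the same under A and B for j ≤ T. By inclusion–exclusion, the total variation distance on E cells is at most

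$$\sum_{j>T}\binom Ej\Big(\frac{2\lambda}{w}\Big)^j\le\sum_{j>T}\frac{O(1)^j}{j!}\le2^{-T}\le n^{-2}.$$

■

**Proof of Lemma 4.**

For each $b_i$ independently, choose a random list of rD distinct a-variables and cut it into terms. Put each cell in each probe independently with probability 1/M.

(a) Any j specified edges are present with probability at most $(rD/M)^j$. Take j = ⌊3k/2⌋ + 1. The probability that some k vertices span j edges is at most

$$(2M)^k\,(k^2rD/M)^j\le(2D^6/\sqrt M)^k.$$

The sum over k is o(1), since $D\le n^{1/25}$ and $M=\Theta(\sqrt{nD})$.

(b) The number of cell–probe incidences between h+1 given columns and Q given probes is binomial, with mean (h+1)Q/D ≤ (h+1)E/6. It reaches (h+1)E with probability at most $2^{-(h+1)E}$. There are at most $2^{\ell(Q+h+1)}$ choices of columns and probes. Since (h+1)E ≥ M/(2ℓ⁵) and ℓ = o(E), the union bound is o(1).

(c) In the bad world the columns are independent of each other and of the terms, so we draw the marks first. Let K be the set of marked cells, and call a column *empty* if it has no mark. By concentration, the following hold with probability 1 − o(1):

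- $|K|\le3C_0M$;
- at least M/10 b-columns are empty;
- at least (1 − 1/r)M/2 a-columns are empty.

Go through the $b_i$ with empty columns and draw their terms. For each, select if possible one term whose columns are empty and unused by earlier selections. While fewer than M/(2r²) terms have been selected, each new variable is suitable with conditional probability at least

$$(1-2/r)/2-rD/M\ \ge\ (1-3/r)/2.$$

As r ≥ 6, each term is suitable with conditional probability at least 1/(64D). So each $b_i$ yields a selection with probability at least 1/65. With probability 1 − o(1), we obtain at least M/(1000r²) clause mappings whose sets Z are disjoint from each other and from K.

Next consider any disjoint sets of cells K and J with $|K|\le3C_0M$ and |J| = ⌈M/(2000r²)⌉. A probe avoids K and meets J with probability at least $4^{-3C_0}/(4000r^2)$. By a Chernoff bound, at least $4^{-3C_0}N/(8000r^2)$ probes do so, except with probability exp(−Ω(Mℓ²)). There are exp(O(Mℓ)) pairs (K,J), so with probability 1 − o(1) this holds for all of them.

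Now take any query. If it accepts at least half of the selected clause mappings, it errs on weight at least 1/(4000r²D). Otherwise it contains such a set J of unmarked cells. It then rejects one positive mapping for every probe that avoids the marks and meets J. In both cases its error is at least $c_1/(r^2D)\ge\varepsilon$, where $c_1=4^{-3C_0}/16000$.

By averaging, some choice of terms and probes satisfies (a), (b) and (c) together. ■

**Proof of Lemma 5.**

We may assume h ≥ 1. For a set S of k vertices with 1 ≤ k ≤ D/5, let S′ be the set of other vertices with at least two neighbors in S. If S′ had 3k+1 members, they would span with S at least 6k+2 edges on 4k+1 vertices, contrary to (a). Hence |S′| ≤ 3k, and

$$S\cup S'\text{ spans at most }6k\text{ edges.}\tag{∗}$$

Call a term *active* once its owner has been read. An active term is *touched* if it contains a variable that was read, or one that lies in another active term. Each touched term accounts for its own edge in (∗), with S the set of variables read. So at most 6h terms are ever touched.

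We reveal all variables of touched terms for free, one at a time. At most 7rh ≤ D/5 a-variables are then revealed. Untouched active terms are pairwise disjoint and contain no revealed variable.

We couple the worlds until some touched term is zero. Up to that time, the unrevealed variables of the good world are fair bits subject to one condition for each $b_i$ that was read. The condition is that some untouched term of $b_i$ is zero if $b_i=1$, and that none is if $b_i=0$. These conditions involve disjoint sets of variables.

To read an a-variable, reveal the untouched active term containing it, if there is one, and otherwise reveal the variable alone. To read $b_i$, first reveal the earlier active terms that now become touched. Then reveal the rest of the touched terms of $b_i$, and finally $b_i$ itself. There are three kinds of step.

- *Revealing a previously untouched active term.* Its owner has at least D/2 untouched terms. So in the good world it is zero with probability at most 3/D, and otherwise it is uniform on the nonzero patterns. In the bad world it is uniform. The two laws differ by at most 3/D.
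- *Revealing a variable outside all previously active terms.* It is a fair bit in both worlds.
- *Revealing $b_i$ when it has k touched terms.* It is 0 with probability $(1-1/D)^{D-k}$ in the good world and $(1-1/D)^D$ in the bad world. These differ by at most k/D.

Together these steps contribute at most 18h/D.

It remains to bound the probability that a touched term is zero, which we may do in the bad world. Apply (∗) to the revealed a-variables. At most 21rh terms, active or not, ever have two revealed variables. When the second variable of a term is revealed, the term has conditional probability at most 4/D of being zero. So the probability in question is at most 84rh/D.

The total is O(rh/D) = O(1/ℓ). ■

**Proof of Theorem 5.**

Suppose a scope test for the source of Lemma 4 asks for q ≤ QD/ℓ labels. We answer it as follows. Clause mappings and mappings with wrong keys are negative. When the test finds the secret key of a prob, we expose the cells of that probe and answer accordingly.

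While fewer than D/2 keys of a probe have been tried, a question discovers its secret key with probability at most 2/D. At most 2q/D probes have D/2 or more keys tried. So the expected number of keys found is at most 4q/D ≤ 4Q/ℓ. We abort if more than Q keys are found, which has probability o(1).

Given the variables, the columns are independent and the cells of each column are exchangeable. We may therefore generate the marks of a column in the order in which its cells are exposed.

Now change both worlds by drawing the first E entries of every column as under A. Only when a column needs a further entry do we read its variable. We then continue with the correct conditional law, or arbitrarily if that law is undefined. By Lemma 3, this changes either world by at most $2M/n^2=o(1)$ in total variation.

The result is a single randomized procedure on the variables. By Lemma 4(b), it reads at most h of them. By Lemma 5, the acceptance probabilities of the test in the two worlds differ by o(1). But the test accepts with probability at least 2/3 in the good world, and by Lemma 4(c) with probability at most 1/3 + o(1) in the bad world. This contradiction gives

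$$q>\frac{QD}{\ell}=\Omega\Big(\frac{\sqrt n\,D^{3/2}}{\ell^8}\Big)=\Omega\Big(\frac{\sqrt n}{\varepsilon^{3/2}\ell^{11}}\Big).$$

■

**Proof of Theorem 6.**

We use the following fact from [5]. There is δ > 0 such that, for all large v, some 10v × v matrix H over GF(2) has three ones in each row and has every set of at most δv rows linearly independent.

Take variables $u_1,\dots,u_v$, a variable $z_i$ for each row i, and one more variable o. The features are the 22v+2 literals. Given $y\in\{0,1\}^{10v}$, row i contributes 24 mappings. All mappings have equal weight, and their sets Z and labels are as follows.

- For each variable ξ among o, $z_i$ and the three variables of the row, the sets {ξ} and {¬ξ} are positive and {ξ, ¬ξ} is negative.
- For each of the eight clauses expressing $z_i=(Hu)_i$, the set of its literals together with o is negative.
- The set $\{o,z_i\}$ is negative exactly when $y_i=1$.

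If y = Hu, set z = y and o = 0. Taking $K_1$ to be the true literals and $K_2$ the false ones gives exactly this labeling.

Conversely, suppose $(K_1,K_2)$ is correct on all mappings of row i. For each of its five variables, one literal lies only in $K_1$ and the other only in $K_2$. Name the two sets so that $o\in K_2$, and call a variable true if its positive literal lies in $K_1$. This assignment does not depend on i. The remaining mappings of the row force $(Hu)_i=z_i=y_i$.

A uniform y differs from every Hu in at least a quarter of its positions, except with probability at most $2^ve^{-10v/8}=o(1)$. Its labeling is then 1/96-far. Yet fewer than δv labels reveal only independent fair bits of y, whether y is uniform or equals Hu for uniform u. ■
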